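# The Rank of the Relaxed Boolean Quadric Polytope and the Volumes of Its Chvátal–Gomory Closures

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *boolean quadric polytope* $P_n$ has dimension $d:=\binom{n+1}{2}$. Let $Q_n^{(t)}$ be what remains of its standard linear relaxation $Q_n$ after $t$ rounds of Chvátal–Gomory cuts. We prove that $\Theta(n^{7/2})$ rounds are necessary and sufficient to reach $P_n$. Measured by volume, convergence is much faster. For $1\le t\le n$, the $d$-th root of the volume of $Q_n^{(t)}$ has order $1/t+1/\sqrt{t\log(en/t)}$. Using a recent theorem of Hansen, we also show that after $O(n\log n)$ rounds the volume of $Q_n^{(t)}$ is $1+o(1)$ times that of $P_n$.

**1. Introduction.** Maximizing a quadratic function of $n\ge2$ binary variables becomes a linear integer program when each product $x_ix_j$ is replaced by a new variable $y_{ij}$, subject to

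$$y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge0,\qquad x_i+x_j\le1+y_{ij}\qquad(1\le i<j\le n).\tag{1}$$

These inequalities define the *relaxed boolean quadric polytope* $Q_n$ in dimension $d:=\binom{n+1}{2}$. The convex hull of its $2^n$ integer points is the *boolean quadric polytope* $P_n$ (see Padberg (1989)).

Call an affine function of $(x,y)$ *integral* if its coefficients and constant term are integers. The *Chvátal–Gomory closure* $K'$ of a rational polytope $K$ is defined by all inequalities $f\ge0$ such that $f$ is integral and $f>-1$ on $K$. Taking the closure $t$ times gives $K^{(t)}$. The *rank* of $K$ is the least $t$ for which $K^{(t)}$ is the convex hull of the integer points of $K$ (see Schrijver (1986)).

Ko, Lee and Steingrímsson (1992) contrasted rank and volume as ways of judging $Q_n$, and they computed its volume. Their starting point was the work of Lee and Morris (1994), who compared nested bodies $P\subset Q$ by

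$$\rho(Q,P):=\frac{\mathrm{vol}(Q)^{1/d}-\mathrm{vol}(P)^{1/d}}{\mathrm{vol}(B^d)^{1/d}}\qquad\text{and}\qquad h_{\max}(Q,P):=\max_{z\in Q}\ \mathrm{dist}(z,P),$$

where $B^d$ is the Euclidean unit ball. Lee and Morris used $\rho$ to measure the effect of rounding on simplices and on a planar example. Here we follow the sequence of closures from $Q_n$ to $P_n$.

Boros, Crama and Hammer (1992) showed that the first closure of $Q_n$ is given by the triangle inequalities. Chvátal, Cook and Hartmann (1989) proved lower bounds on rank that are linear in the number of vertices for several problems on graphs, including maximum cut. We know of no earlier bound for $Q_n$ that is superlinear in $n$. Eisenbrand and Schulz (2003) bounded the rank of every polytope in $[0,1]^d$ by $O(d^2\log d)$, which is $O(n^4\log n)$ in our case. Rothvoß and Sanità (2017) built polytopes of rank $\Omega(d^2)$ from random knapsack constraints. As for volume, Avis, Devroye and Deza (2026) showed that $\mathrm{vol}(P_n)^{1/d}=\Theta(n^{-1/2})$, and Hansen (2026) showed that $P_n$ asymptotically fills its semidefinite relaxation.

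Our main result, Theorem 14, is that *the rank of $Q_n$ is $\Theta(n^{7/2})$*. The lower bound persists if we first add all valid integral inequalities with coefficients at most $2^{cn^2}$, for a small constant $c>0$. We also show that $h_{\max}(Q_n^{(t)},P_n)=\exp(-\Theta(t/n^{3/2}))$ for $Cn^{3/2}\log n\le t\le cn^{7/2}$. The excess volume disappears much earlier. Theorem 5 determines $\mathrm{vol}(Q_n^{(t)})^{1/d}$ up to a constant factor for every $t\geq 1$. Theorem 6 shows that $O(n\log n)$ rounds bring the ratio of volumes to $1+o(1)$, and that $\Omega(n)$ rounds are needed. Hansen's theorem is used only there.

Throughout, $c$ and $C$ denote positive absolute constants, and $n$ is large. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms of a matrix. If $R$ is symmetric of order $m$, with independent mean-zero entries in $[-1,1]$ on and above the diagonal, then

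$$\Pr\big(\|R\|>C(\sqrt m+s)\big)\le4e^{-s^2}\qquad(s>0)\tag{2}$$

(see Vershynin (2018), Section 4.4).

A second system of coordinates will be convenient. Put $\nu:=n+1$. Identify $(x,y)$ with the symmetric matrix $Z$, indexed by $0,\dots,n$, that has zero diagonal and

$$Z_{0i}:=1-2x_i,\qquad Z_{ij}:=1-2x_i-2x_j+4y_{ij}.$$

This changes $d$-th roots of volumes by a factor between 2 and 4. The vertices of $P_n$ become the matrices $\sigma\sigma^T-I$ with $\sigma\in\{\pm1\}^\nu$. Hence $P_n$ contains $Z=0$ and lies in the *elliptope* $\mathcal E_n:=\{Z: I+Z\succeq0\}$. Dilations are always about $Z=0$. We write

$$a\cdot Z:=\sum_{i<j}a_{ij}Z_{ij},\qquad h(a):=\max_{Z\in P_n}a\cdot Z .$$

An affine function of $Z$ with integer coefficients and constant term is integral. Conversely, an integral function has coefficients in $\frac14\mathbb Z$ when written in terms of $Z$.

**2. Rounding.** We use the standard fact that $G'=K'\cap G$ for every face $G$ of a rational polytope $K$ (Schrijver (1986), Section 23.1).

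A *subcube* $F$ is the set of points $(x,y)$ obtained by fixing some of the $x_i$ at 0 or 1. Let $k(F)$ be the number of $x_i$ left free, and put

$$U_T:=\bigcup_F\ \big(Q_n^{(T+2k(F))}\cap F\big).$$

These sets decrease with $T$, and $Q_n^{(T+2n)}\subset U_T\subset Q_n$. Our first lemma is a form of the induction on faces of the cube used by Eisenbrand and Schulz.

**Lemma 1.** *Let $f$ be integral and nonnegative on $P_n$, and let $\delta\ge0$. If $f\ge-\delta$ on $U_T$, then $f\ge0$ on $U_{T+2\lceil\delta\rceil}$.*

*Proof:* It suffices to treat $\delta=1$, since that case can be applied in turn to $f+\lceil\delta\rceil-1,\dots,f+1,f$. We show by induction on $k=k(F)$ that $f\ge0$ on $Q_n^{(T+2+2k)}\cap F$. If $k=0$, then (1) makes $Q_n\cap F$ a vertex of $P_n$.

Let $k\ge1$, and let $x_i$ be free on $F$. Put $L:=Q_n^{(T+2k)}\cap F$. Since $f\ge-1$ on $L$, the set $G:=L\cap\{f=-1\}$ is a face of $L$, possibly empty. By induction, $f\ge0$ at the points of $L$ with $x_i\in\{0,1\}$. Thus $0<x_i<1$ on $G$, and so $L'\cap G=G'=\emptyset$. It follows that $f>-1$ on $L'$. Hence $f\ge0$ on $L''=Q_n^{(T+2k+2)}\cap F$. ∎

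**Proposition 2.** *(i) Let $2\le m\le n$ and $Z\in Q_n^{(8m)}$. Every principal submatrix of $Z$ of order less than $m$ has all of its eigenvalues at least $-2$.*

*(ii) For every integer $j\ge0$, we have $U_{6n+6\nu j}\subset(1+2^{-j})\mathcal E_n$.*

*Proof:* Write $X:=I+Z$. For $b\in\mathbb Z^\nu$, the function $f_b:=b^TXb$ is integral and nonnegative on $P_n$. Since $|Z_{ij}|\le1$ on $Q_n$, we have $f_b\ge0$ on $Q_n$ when $\|b\|_1\le2$. If $\|b\|_1=m\ge3$, write $b$ as a sum of $m$ signed coordinate vectors $u_1,\dots,u_m$. Then

$$\sum_{k=1}^m f_{b-u_k}=(m-2)f_b+m .$$

Thus $f_b\ge-3$ wherever all the $f_{b-u_k}$ are nonnegative. By Lemma 1 and induction, $f_b\ge0$ on $U_{6(m-2)}$ whenever $\|b\|_1=m\ge2$.

If $m\le n$, then $f_b$ involves only the coordinates belonging to some $m$ of the $n$ binary variables. Projection onto those coordinates maps $Q_n^{(t)}$ into $Q_m^{(t)}$, by induction on $t$. Applying the preceding paragraph to $Q_m$ gives $f_b\ge0$ on $Q_n^{(8m)}$.

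Now suppose that $f_b(Z)\ge0$ for all $b$ with $\|b\|_1=m$. Given a nonzero $v\in\mathbb R^\nu$, let $b$ be a sum of $m$ independent vectors, each equal to $\mathrm{sign}(v_i)e_i$ with probability $|v_i|/\|v\|_1$. Then

$$0\le\mathbf E f_b=m+m(m-1)\,v^TXv/\|v\|_1^2 .$$

If $v$ has fewer than $m$ nonzero entries, this gives $v^TXv\ge-\|v\|_2^2$. We obtain (i), and with $m=n+2$ we obtain (ii) for $j=0$.

Finally, suppose that $X\succeq-\epsilon I$ on $U_T$, where $0<\epsilon\le1$. Let $v$ be a unit vector, and put $\lambda:=\sqrt{\nu/(2\epsilon)}$. Obtain $b$ by rounding the entries of $\lambda v$ to adjacent integers, independently and without bias. Every outcome has $\epsilon\|b\|_2^2\le2\epsilon\lambda^2+2\epsilon\nu\le3\nu$. By Lemma 1, $f_b\ge0$ on $U_{T+6\nu}$. On that set,

$$0\le\mathbf E f_b\le\lambda^2v^TXv+\nu/4 ,$$

so $v^TXv\ge-\epsilon/2$. Part (ii) follows by induction. ∎

We turn to points that survive rounding. They come from the classical arcsine construction, which Avis, Devroye and Deza also use to bound volumes.

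**Lemma 3.** *Let $Y$ be symmetric, with zero diagonal and $\|Y\|\le1/2$. There is a random sign vector $\sigma$ with $\mathbf E\sigma\sigma^T=I+Y$. It can be chosen so that, whenever a principal submatrix of $Y$ vanishes, the corresponding signs are independent and uniform.*

*Proof:* Let $S_{ij}:=\sin(\pi Y_{ij}/2)$. The operator norm is submultiplicative for the entrywise product, so the sine series gives $\|S\|\le\sinh(\pi/4)<1$. Let $\sigma$ be the vector of signs of a centered Gaussian vector with covariance $I+S$. For $i\neq j$ we have $\mathbf E\sigma_i\sigma_j=\frac2\pi\arcsin S_{ij}=Y_{ij}$. The last assertion holds because uncorrelated Gaussian coordinates are independent. ∎

**Proposition 4.** *Let $3\le m\le\nu$ and $t\le m$. Let $Y$ be symmetric of order $\nu$ with zero diagonal. If every principal submatrix of $Y$ of order $m$ has norm at most $1/2$, then $e^{-12}Y\in Q_n^{(t)}$.*

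*Proof:* Say that $a$ *involves* the index $i$ if $a_{ij}\ne0$ for some $j$. If $a$ involves at most $m$ indices, then $a\cdot Y\le h(a)$ by Lemma 3. In particular, $Y\in Q_n$.

Next, if $a\in\frac14\mathbb Z^d$ involves $k$ indices, then $h(a)\ge k/12$. To see this, take a maximal matching, with $r$ edges, in the graph of nonzero entries of $a$. Give each matched pair the favorable relative sign, and choose all remaining signs, including a common sign for each pair, at random. This gives $h(a)\ge r/4$. The $k-2r$ unmatched indices are pairwise nonadjacent. Choose all other signs at random, and then choose these optimally. Each gains $\mathbf E|\sum_ja_{ij}\sigma_j|\ge1/4$, so $h(a)\ge(k-2r)/4$. One of the two bounds is at least $k/12$.

Put $\lambda_s:=(1+12/m)^{-s}$, and suppose that $\lambda_sY\in Q_n^{(s)}$. Let $\gamma-a\cdot Z$ be integral and greater than $-1$ on $Q_n^{(s)}$. Then $\gamma\ge h(a)\ge0$. If $a$ involves at most $m$ indices, then $a\cdot Y\le\gamma$. Otherwise $\gamma\ge m/12$, and

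$$\lambda_s\,a\cdot Y<\gamma+1\le(1+12/m)\gamma .$$

In either case $\lambda_{s+1}a\cdot Y\le\gamma$, so $\lambda_{s+1}Y\in Q_n^{(s+1)}$. Since $\lambda_t\ge e^{-12}$ and $0\in P_n$, the result follows. ∎

**3. The Volume of $Q_n^{(t)}$.** For $1\le t\le n$, let

$$\varphi(t):=\frac1t+\frac1{\sqrt{t\log(en/t)}}\,.$$

**Theorem 5.** *Uniformly for $1\le t\le n$, we have $\mathrm{vol}(Q_n^{(t)})^{1/d}=\Theta(\varphi(t))$. For $t\ge n$, we have $\mathrm{vol}(Q_n^{(t)})^{1/d}=\Theta(n^{-1/2})$. For a sufficiently small $c$ and $1\le t\le cn$,*

$$\rho(Q_n^{(t)},P_n)=\Theta(n\,\varphi(t)).$$

*Proof:* For the lower bound, put $m:=\min\{t+2,\nu\}$, and choose $Y$ uniformly from $[-\delta,\delta]^d$. Each principal submatrix of order $m$ has norm at most $\delta m$. There are at most $(e\nu/m)^m$ of them. By (2), with probability at least $1/2$ they all have norm at most $C\delta\sqrt{m\log(e\nu/m)}$. If $\delta=c\,\varphi(t)$, the smaller of these two bounds is at most $1/2$. Proposition 4 then gives $\mathrm{vol}(Q_n^{(t)})^{1/d}=\Omega(\varphi(t))$. The same argument, with $m=\nu$ and Lemma 3, gives $\mathrm{vol}(P_n)^{1/d}=\Omega(n^{-1/2})$.

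For the upper bound we may assume that $t\ge24$. Put $K:=Q_n^{(t)}$ and $k:=\lfloor t/24\rfloor$. Consider the switching $x_i\mapsto1-x_i$, $y_{ij}\mapsto x_j-y_{ij}$ used by Ko, Lee and Steingrímsson. It preserves $Q_n$ and the integer lattice, so it preserves $K$. It negates row and column $i$ of $Z$. Hence the centroid of $K$ is $Z=0$. For every convex body with centroid at the origin, Milman and Pajor (2000) proved that

$$\mathrm{vol}(K)\le2^d\,\mathrm{vol}(K\cap-K).$$

Fix $Z\in K\cap-K$. By Proposition 2(i), its principal submatrices of order at most $2k$ have norm at most 2. Therefore

$$b^TZb'\le2k\tag{3}$$

for all $b,b'\in\{0,\pm1\}^\nu$ having at most $k$ nonzero entries each.

We exploit (3) by a discrepancy argument in the spirit of Erdős and Spencer (1972). Put $s:=\min\{k,\lfloor\log_2(\nu/k)\rfloor\}$ and $g:=\lfloor k/s\rfloor$. Choose $s$ disjoint sets of $g$ indices uniformly at random. Let $b_1,\dots,b_s$ carry independent random signs on these sets and vanish elsewhere.

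Sort the indices $i$ by the sign pattern of $((Zb_1)_i,\dots,(Zb_s)_i)$, counting zero as positive. There are at most $2^s\le\nu/k$ classes. They can be split into at most $2\nu/k$ groups, each of size at most $k$. For each group, apply (3) to its characteristic vector and to the sum of the $b_l$ signed according to its pattern. Adding gives

$$\sum_{l=1}^s\|Zb_l\|_1\le4\nu .$$

On the other hand, the Khintchine and Cauchy–Schwarz inequalities give

$$\mathbf E\,|(Zb_l)_i|\ge\frac{\sqrt{g/2}}{\nu}\sum_j|Z_{ij}| .$$

Since $g\ge k/(2s)$, we conclude that $\sum_{i,j}|Z_{ij}|\le8\nu^2/\sqrt{sk}=O(d\,\varphi(t))$. An $\ell_1$-ball of radius $r$ has volume $(2r)^d/d!\le(2er/d)^d$. Thus $\mathrm{vol}(K)^{1/d}=O(\varphi(t))$.

The assertion for $t\ge n$ follows from $P_n\subset Q_n^{(t)}\subset Q_n^{(n)}$. If $c$ is small and $t\le cn$, these estimates give

$$\mathrm{vol}(Q_n^{(t)})^{1/d}\ge2\,\mathrm{vol}(P_n)^{1/d}.\tag{4}$$

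Since $\mathrm{vol}(B^d)^{-1/d}=\Theta(n)$, the formula for $\rho$ follows. ∎

Theorem 6 of Hansen (2026) states, in our notation, that $\mathrm{vol}(P_n)/\mathrm{vol}(\mathcal E_n)\to1$. This lets us compare the volumes themselves.

**Theorem 6.** *If $t\ge20\,n\log_2n$, then $\mathrm{vol}(Q_n^{(t)})/\mathrm{vol}(P_n)\to1$ as $n\to\infty$. If $t\le cn$, with $c$ sufficiently small, this ratio is at least $2^d$.*

*Proof:* Take $j:=\lceil3\log_2n\rceil$ in Proposition 2(ii). For large $n$ we have $8n+6\nu j\le20\,n\log_2n$. So in the first case

$$\mathrm{vol}(Q_n^{(t)})\le(1+n^{-3})^d\,\mathrm{vol}(\mathcal E_n)=(1+o(1))\,\mathrm{vol}(P_n).$$

The second assertion follows from (4). ∎

**4. An Upper Bound on the Rank.** Like Eisenbrand and Schulz, we reach an inequality through integer approximations of its normal at increasing scales. We gain over their bound in two ways. The elliptope limits the cost of one scale to $O(n^{3/2})$, and a good choice of scales makes most of them much cheaper.

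For $r\in\mathbb R^d$, let $R$ be the symmetric matrix with zero diagonal and entries $r_{ij}$. Define the norm $N(r):=\nu\|R\|$. If $Z\in2\mathcal E_n$, then $Z+2I$ is positive semidefinite with trace $2\nu$, so

$$|r\cdot Z|=\tfrac12\,|\mathrm{tr}\,R(Z+2I)|\le N(r).\tag{5}$$

Unbiased random rounding and (2) show that every point of $\mathbb R^d$ is within $N$-distance

$$w:=Cn^{3/2}$$

of $\mathbb Z^d$.

**Lemma 7.** *Let $v\in\mathbb R^d$. Let $q_0,\dots,q_J$ be positive numbers with $q_{j+1}\le9q_j$, and let $a_0=0,a_1,\dots,a_J\in\mathbb Z^d$. Put $\delta_j:=N(q_jv-a_j)$. Then $a_J\cdot Z\le h(a_J)$ holds on $Q_n^{(t)}$ whenever*

$$t\ge8n+2J+40\sum_{j=0}^J\delta_j .$$

*Proof:* By Proposition 2(ii), $U_T\subset2\mathcal E_n$ for $T\ge6n$. Suppose that $a_j\cdot Z\le h(a_j)$ on such a set $U_T$; this is trivially true for $j=0$. Put $\lambda:=q_{j+1}/q_j$ and $r:=a_{j+1}-\lambda a_j$. Then $N(r)\le\delta_{j+1}+9\delta_j$. Using (5) first on $U_T$ and then on $P_n$, we get

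$$a_{j+1}\cdot Z\le\lambda h(a_j)+N(r)\le h(a_{j+1})+2N(r)\qquad(Z\in U_T).$$

The function $h(a_{j+1})-a_{j+1}\cdot Z$ is integral. By Lemma 1, it becomes nonnegative after $T$ is increased by at most $2+4\delta_{j+1}+36\delta_j$. Sum over $j$, and use $Q_n^{(T+2n)}\subset U_T$. ∎

The next lemma is a relative of Dirichlet's theorem on simultaneous approximation. It bounds the total error over all scales at once.

**Lemma 8.** *For $v\in\mathbb R^d$ and $j\in\mathbb Z$, let*

$$\delta_j(v):=\min\{N(qv-a)\ :\ 3^j\le q\le3^{j+1},\ a\in\mathbb Z^d\}.$$

*Then $\sum_{j\in\mathbb Z}\delta_j(v)=O(dw)$, uniformly in $v$.*

*Proof:* Fix $0<s\le w$. Let $B$ be the image in the torus $\mathbb R^d/\mathbb Z^d$ of the $N$-ball of radius $s/2$. The ball of radius $w$ maps onto the torus, and it can be covered by $(1+4w/s)^d$ balls of radius $s/2$. Hence $B$ has measure at least $(1+4w/s)^{-d}$.

Consider the increasing sequence of subsets of the torus

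$$T_j:=B+\{qv:0\le q\le3^j\}.$$

Both $T_j$ and $T_j+2\cdot3^jv$ lie in $T_{j+1}$. If they meet, then $qv\in B-B$ for some $q\in[3^j,3^{j+1}]$, and so $\delta_j(v)\le s$. Thus the measure of $T_j$ at least doubles at each $j$ with $\delta_j(v)>s$. There are therefore at most $d\log_2(1+4w/s)$ such $j$. Since $\delta_j(v)\le w$ for all $j$,

$$\sum_j\delta_j(v)\le\int_0^w d\log_2(1+4w/s)\,ds=O(dw).\qquad∎$$

**Proposition 9.** *The rank of $Q_n$ is $O(n^{7/2})$. Moreover, $h_{\max}(Q_n^{(t)},P_n)\le\exp(-ct/n^{3/2})$ for $t\ge Cn^{3/2}\log n$.*

*Proof:* By Cramer's rule, each facet of $P_n$ has a description $a\cdot Z\le h(a)$ with integers $|a_{ij}|\le2^dd!$. Choose $J=O(d\log d)$ so that $v:=3^{-J}a$ has $N(v)\le1$. Take $(q_0,a_0):=(1,0)$ and $(q_J,a_J):=(3^J,a)$. For $0<j<J$, let $(q_j,a_j)$ attain $\delta_j(v)$. By Lemmas 7 and 8, the facet inequality holds after $O(d\log d+dw)=O(n^{7/2})$ rounds.

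Next, let $v$ be any vector with $N(v)\le1$. Take $q_j:=3^j$ and $a_0:=0$, and let each further $a_j$ be within $w$ of $3^jv$. By Lemma 7 and (5), after $O(Jw)$ rounds we have

$$v\cdot Z\le h(v)+2w\,3^{-J}.$$

A linear function of $(x,y)$ of Euclidean norm one has $N$-norm $n^{O(1)}$ when written in terms of $Z$. So after these rounds $h_{\max}\le n^{O(1)}3^{-J}$, which gives the second assertion. ∎

We note that this argument also applies to any rational polytope in $[0,1]^d$ that contains an integer point. Let subcubes fix any of the $d$ coordinates, take $N$ to be the $\ell_1$-norm, and take $w=d/2$. Proposition 2 is then unnecessary, and the resulting bound on the rank is $O(d^2)$.

**5. A Lower Bound on the Rank.** We follow the strategy of Rothvoß and Sanità. They place a point just outside a facet whose normal is badly approximable. Only inequalities with large coefficients can cut off such a point, and rounding moves those inequalities very little.

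Rothvoß and Sanità could design their polytope around the normal. Our polytope is given, and it has only $2^n$ vertices. We must find in it a normal whose approximation error is of order $n^{3/2}$ at each of $\Omega(n^2)$ binary scales. Lemma 10 supplies a matrix with this property that obeys a simple recurrence. Lemma 11 lets us impose the recurrence on a face of $P_n$.

Let $p$ be a positive integer, and put $D:=p(p+1)$. We index the entries of a $p\times(p+1)$ matrix by $k\in\mathbb Z/D\mathbb Z$. Entry $k$ lies in row $k\bmod p$ and column $k\bmod(p+1)$.

**Lemma 10.** *There is an absolute constant $\eta>0$ with the following property. For every large $p$ and every divisor $\ell$ of $p$, there is a $p\times(p+1)$ matrix $A$, with entries in $[0,2^\ell]$, such that:*

*(i) the matrix $G$ defined by $G_k:=2A_k-A_{k+1}$ has integer entries in $[0,2^\ell)$ and at most $p/\ell$ nonzero rows;*

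*(ii) for every integer matrix $B$ and every real $q\in[0,2^{\eta D}]$,*

$$\|qA-B\|_*\ge\eta\,p^{3/2}\min\{1,q/2\}.$$

*Proof:* Let $\beta_1,\dots,\beta_D$ be independent fair bits, extended periodically. For $k\ge0$, let $\bar k$ be the largest multiple of $\ell$ not exceeding $k$, and put

$$A_k:=\sum_{i>\bar k}\beta_i2^{k-i}.$$

This sequence has period $D$, and $0\le A_k\le2^{k-\bar k}$. If $\ell$ does not divide $k+1$, then $G_k=0$. Otherwise $G_k$ is the integer with binary digits $\beta_{\bar k+1},\dots,\beta_{k+1}$. Since $\ell$ divides $p$, the second case occurs in only $p/\ell$ rows. This proves (i).

Let $\eta\le1/2$. Fix a real matrix $R$ and a number $q\in[1,2^{\eta D}]$, and write $q=2^j\lambda$ with $j$ an integer and $1\le\lambda<2$. Put $J:=\lfloor D/8\rfloor\ge p^2/8$, and consider $k=0,4,\dots,4(J-1)$.

Once $\beta_1,\dots,\beta_{k+j}$ are known, $qA_k$ is confined to a closed interval of length $\lambda$. The next four bits select one of its sixteen equal subintervals. Call $k$ *close* if the selected subinterval comes within $1/40$ of $R_k+\mathbb Z$. At most three points of $R_k+\mathbb Z$ lie within $1/40$ of the whole interval, and each lies within $1/40$ of at most two subintervals. So $k$ is close with conditional probability at most $3/8$.

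These groups of four bits are consecutive, disjoint, and among the first $D$. By the Hoeffding–Azuma inequality, the probability that at least $J/2$ values of $k$ are close is at most $e^{-J/32}\le e^{-p^2/256}$. Outside this event,

$$\|qA-R-B\|_F\ge\tfrac1{40}\sqrt{J/2}\ge p/160\quad\text{for every integer matrix }B.\tag{6}$$

Sudakov's inequality says that a set of Gaussian width $W$ can be covered by $\exp(CW^2/r^2)$ Euclidean balls of radius $r$. A standard Gaussian $p\times(p+1)$ matrix has expected norm at most $\sqrt p+\sqrt{p+1}$. (For both facts, see Vershynin (2018), Sections 7.3 and 7.4.) So the nuclear-norm ball of radius $\eta p^{3/2}$ has Gaussian width at most $3\eta p^2$, and it can be covered by $\exp(C\eta^2p^2)$ Euclidean balls of radius $p/200$.

Let $R$ run through the centers of these balls. Let $q$ run through a grid of spacing $2^{-\ell}/D$ in $[1,2^{\eta D}]$. If $\eta$ is small and $p$ is large, a union bound gives a choice of bits for which (6) holds for all these pairs. Replacing any $q$ by a nearest grid point changes $qA$ by at most 1 in Frobenius norm, and $p/200+1<p/160$. Hence $\|qA-B\|_*\ge\eta p^{3/2}$ for all $q\in[1,2^{\eta D}]$ and all integer matrices $B$.

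For $0<q<1$, apply this bound to $mq$ and $mB$, where $m:=\lceil1/q\rceil<2/q$. The case $q=0$ is trivial. ∎

From now on we identify affine functions of $(x,y)$ with *quadratics*, that is, multilinear polynomials of degree at most two on $\{0,1\}^n$.

It is known that circuits can be encoded in faces of $P_n$ (see Fiorini, Massar, Patra and Tiwary (2015)). We need more, because the auxiliary variables of an ordinary encoding could supply new cuts with small coefficients. We therefore hide them from quadratics. The method combines two ideas from cryptography: the sharing of wires in the private circuits of Ishai, Sahai and Wagner (2003), and the pairwise checking of views in Ishai, Kushilevitz, Ostrovsky and Sahai (2007).

**Lemma 11.** *Let $X\subset\{0,1\}^m$ be the set accepted by a circuit with $s$ gates, each a NOT or an AND of two distinct wires. There are an integer $m'=O(m+s)$, a nonnegative integral quadratic $g$ on $\{0,1\}^{m+m'}$ with coefficients $O(m+s)$, and random vectors $W_\xi\in\{0,1\}^{m'}$ for $\xi\in X$, such that:*

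*(i) $g(\xi,W_\xi)=0$ for $\xi\in X$, and every zero of $g$ has its first $m$ coordinates in $X$;*

*(ii) for every integral quadratic $f$, there is a quadratic $\bar f$ with coefficients in $2^{-26}\mathbb Z$ such that $\mathbf Ef(\xi,W_\xi)=\bar f(\xi)$ for all $\xi\in X$.*

*Proof:* We first write a system of equations modulo 2. Give each wire $v$ three *shares* $b_v^1,b_v^2,b_v^3$, and let $b_v$ denote their sum. An input, an AND gate, a NOT gate and the output give, respectively, equations of the forms

$$\xi_i+b_v=0,\qquad b_ub_{u'}+b_v=0,\qquad b_u+b_v+1=0,\qquad b_v+1=0 .$$

When expanded in shares, each equation has between 4 and 12 terms. Terms of different equations are regarded as distinct. A term contains at most one input variable $\xi_i$ and at most one share of each wire.

For every unordered pair $\{\tau,\tau'\}$ of terms of the same equation, introduce a bit $r_{\tau\tau'}$, called a *label*. Replace the equation by the *local equations*

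$$\sum_{\tau'\ne\tau}r_{\tau\tau'}=\tau,$$

one for each of its terms $\tau$. On a connected graph, prescribed parities at the vertices can be realized by edge labels exactly when their sum is even. So the local equations can be solved for the labels exactly when the original equation holds.

The *view* of $\tau$ is the list of the at most 13 bits in its local equation. Introduce a binary variable $W_{\tau,a}$ for each assignment $a$ to this view that satisfies the local equation. Over the integers, let $g$ be the sum of the following:

- $(\sum_aW_{\tau,a}-1)^2$, for every term $\tau$;
- $W_{\tau,a}W_{\tau',a'}$, whenever $a$ and $a'$ disagree on a common bit;
- $W_{\tau,a}\xi_i$ if $a$ sets $\xi_i=0$, and $W_{\tau,a}(1-\xi_i)$ if $a$ sets $\xi_i=1$.

A zero of $g$ is a consistent solution of all the local equations, so its input is accepted.

For $\xi\in X$, choose the shares of each wire uniformly subject to their sum being the true value of the wire, independently for different wires. Then choose the labels of each equation uniformly among the solutions, independently for different equations. Let $W_\xi$ record the resulting views. This gives (i).

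Consider the views of any one or two terms. They contain at most two shares of each wire, so the shares in them are independent fair bits.

Given all the shares, the labels in these views are uniform subject only to the local equations of the chosen terms. Indeed, take any assignment to those labels that satisfies these equations. In each original equation, the remaining terms form a nonempty complete graph, and their remaining parities have even sum. So the assignment extends to a full solution. By linearity, all such assignments have equally many extensions.

Thus the joint law of the chosen views depends on $\xi$ only through the input variables in the chosen terms, and its probabilities are multiples of $2^{-26}$. It follows that the expectation of each monomial of $f$ is a function of at most two coordinates of $\xi$, with values in $2^{-26}\mathbb Z$. Such a function is a quadratic with coefficients in $2^{-26}\mathbb Z$. ∎

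In the next two propositions, points and directions are written in the coordinates $(x,y)$.

**Proposition 12.** *There is an absolute constant $c_0>0$ such that, for every large $n$, there are $z\in P_n$ and $u\in[-1,1]^d$ with the following properties.*

*(i) For every $\epsilon>0$, we have $\mathrm{dist}(z+\epsilon u,P_n)\ge\epsilon n^{-C}$.*

*(ii) Let $f$ be integral and nonnegative on $P_n$, and put $\theta:=f(z)-f(z+u)$. If $0\le\theta\le2^{c_0n^2}$, then*

$$f(z)\ge c_0n^{3/2}\min\{1,\theta/n^3\}.$$

*Proof:* Put $\ell:=\lfloor\log_2n\rfloor$. Let $p$ be the largest multiple of $\ell$ not exceeding $n/C_0$, where $C_0$ is a large constant. Take $A$ and $G$ from Lemma 10, and put $M:=2^\ell D+1$. Then $M$ is odd and $M\le n^3$.

*States.* A *state* is a triple $\omega=(\alpha,\gamma,s)$ with $\alpha\in\{0,1\}^p$, $\gamma\in\{0,1\}^{p+1}$ and $s\in\{0,\dots,M-1\}$. Its *value* is

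$$v(\omega):=\alpha^TA\gamma+s .$$

Let $o:=(0,0,0)$. Define cyclic shifts by $\alpha_i^+:=\alpha_{i-1}$ and $\gamma_j^+:=\gamma_{j-1}$. Since $0\le\alpha^TG\gamma<M$, there are unique $s^+\in\{0,\dots,M-1\}$ and $\kappa(\omega)\in\{0,1,2\}$ with

$$2s+\alpha^TG\gamma=s^++M\kappa(\omega).\tag{7}$$

Put $\omega^+:=(\alpha^+,\gamma^+,s^+)$. The identity $2A_k=A_{k+1}+G_k$ gives

$$2v(\omega)=v(\omega^+)+M\kappa(\omega).\tag{8}$$

A *configuration* is a tuple $(\omega_1,\omega_2,\omega_3;\kappa)$ of one of the forms

$$\chi_1(\omega):=(\omega,\omega,\omega^+;\kappa(\omega)),\qquad\chi_2(\omega):=(\omega,o,\omega;0),$$

$$\chi_3(\omega):=(o,\omega,\omega;0),\qquad\chi_4:=(o,o,o;1).$$

By (8), the function

$$F:=v(\omega_3)+M\kappa-v(\omega_1)-v(\omega_2)$$

vanishes on configurations of the first three forms. It equals $M$ on $\chi_4$.

*Encoding.* We write a configuration as five blocks of bits. For $i=1,2,3$, block $i$ holds $\omega_i=(\alpha^{(i)},\gamma^{(i)},s^{(i)})$, with $s^{(i)}$ in binary. Block 1 also holds, in binary, the entries of $b:=G\gamma^{(1)}$ that belong to nonzero rows of $G$. These are at most $p/\ell$ numbers with $O(\ell)$ bits each. Blocks 4 and 5 hold one bit each, and the sum of these two bits is $\kappa$.

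Each block is then *masked*: we append a new bit, and add it modulo 2 to every other bit of the block. In terms of signs, a block $(\sigma_1,\sigma_2,\dots)$ becomes $(\tau,\tau\sigma_1,\tau\sigma_2,\dots)$. Since $\sigma_i=\tau\cdot\tau\sigma_i$ and $\sigma_i\sigma_j=\tau\sigma_i\cdot\tau\sigma_j$, a quadratic in the unmasked bits of one block is a quadratic in its masked bits. In particular, $F$ and

$$g_0:=\|b-G\gamma^{(1)}\|_2^2$$

are quadratics in the masked bits.

Consider a circuit that removes the masks, checks that each $s^{(i)}<M$, and tests whether the result is a configuration, using $\alpha^Tb$ in place of $\alpha^TG\gamma$ in (7). It compares $O(p)$ bits and performs $O(p/\ell)$ additions of $O(\ell)$-bit numbers. So it needs only $O(p)$ gates.

Apply Lemma 11 to this circuit. If $C_0$ is large enough, at most $n$ variables are used; fix any others at zero in what follows. Every zero of $g+g_0$ in $\{0,1\}^n$ encodes a configuration, and so has $F\ge0$.

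Given a configuration $\chi$, put the two bits of $\kappa$ in random order, choose the five masks independently at random, and append the random vector of Lemma 11. This gives a random vertex of $P_n$. Let $\pi(\chi)\in P_n$ be its mean. With $\mathbf E_0$ denoting the average over all states, define

$$z:=\frac13\sum_{i=1}^3\mathbf E_0\,\pi(\chi_i(\omega)),\qquad u:=\pi(\chi_2(o))-\pi(\chi_4).$$

*Proof of (i).* Let $\Lambda=n^{O(1)}$ be the maximum of $|F|$ on $\{0,1\}^n$. Since $g+g_0$ takes nonnegative integer values, $F+\Lambda(g+g_0)$ is nonnegative on $P_n$. Its coefficients are $n^{O(1)}$, and its value at $z+\epsilon u$ is $-\epsilon M$. This proves (i).

*Proof of (ii).* Replace $f$ by the quadratic $\bar f$ of Lemma 11, and write $\bar f$ in terms of signs. Its coefficients then lie in $2^{-28}\mathbb Z$. Averaging over the masks removes every monomial of degree one and every product of signs from different blocks. Averaging over the order of the bits in blocks 4 and 5 makes their contribution an affine function of $\kappa$. Hence, for all configurations,

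$$f(\pi(\omega_1,\omega_2,\omega_3;\kappa))=f_1(\omega_1)+f_2(\omega_2)+f_3(\omega_3)+\theta\kappa.\tag{9}$$

Here $f_i$ is a quadratic in the unmasked bits of block $i$, with coefficients in $2^{-28}\mathbb Z$. The coefficient of $\kappa$ is $\theta$ by the definition of $u$.

Put $\phi_i(\omega):=f(\pi(\chi_i(\omega)))$ for $i=1,2,3$. These functions are nonnegative, and $\sum_i\mathbf E_0\phi_i=3f(z)$. Put $\psi:=f_3-(\theta/M)v$. By (8) and (9),

$$\phi_1(\omega)-\phi_2(\omega)-\phi_3(\omega)=\psi(\omega^+)-2\psi(\omega)+\text{constant}.\tag{10}$$

Call a probability law $\mu$ on states *balanced* if each of $\alpha$, $\gamma$ and $s$ is uniformly distributed, and $s$ is independent of $(\alpha,\gamma)$. Write $\Delta_\mu\phi:=\mathbf E_\mu\phi-\mathbf E_0\phi$. Let $\bar\mu$ be the law of $(\mathbf 1-\alpha,\gamma,s)$, and let $\mu^+$ be the law of $\omega^+$. Because $M$ is odd, $s^+$ is uniform given $(\alpha,\gamma)$. So both operations preserve balanced laws, they commute on such laws, and they fix the uniform law.

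Consider a monomial of degree at most two in the unmasked bits of one of the first three blocks. Its mean is the same under all balanced laws, unless it is the product of some $\alpha_i$ and a bit determined by $\gamma$. For such a product, $\Delta_{\bar\mu}=-\Delta_\mu$. This relation therefore holds for $f_1,f_2,f_3$ and $v$, evaluated either at $\omega$ or at $\omega^+$. By (8) it holds for $\kappa(\omega)$ as well, and so by (9) it holds for each $\phi_i$.

Both $\mathbf E_\mu\phi_i$ and $\mathbf E_{\bar\mu}\phi_i$ are nonnegative, so $|\Delta_\mu\phi_i|\le\mathbf E_0\phi_i$. Now (10) gives

$$2|\Delta_\mu\psi|\le|\Delta_{\mu^+}\psi|+3f(z).$$

Taking the supremum over balanced laws, we obtain

$$\sup_\mu|\Delta_\mu\psi|\le3f(z).\tag{11}$$

Block 3 holds only a state. So if $B$ is the matrix of coefficients of the products $\alpha_i\gamma_j$ in $f_3$, then

$$\Delta_\mu\psi=\sum_{i,j}\big(B-(\theta/M)A\big)_{ij}\,\mathrm{Cov}_\mu(\alpha_i,\gamma_j).$$

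Let $Y$ be any $p\times(p+1)$ matrix with $\|Y\|\le1/2$. Lemma 3, applied to the symmetric matrix with zero diagonal blocks and off-diagonal blocks $Y$ and $Y^T$, gives a balanced law with $\mathrm{Cov}_\mu(\alpha_i,\gamma_j)=Y_{ij}/4$. The nuclear norm is dual to the operator norm, so (11) yields

$$\|B-(\theta/M)A\|_*\le24f(z).$$

The matrix $2^{28}B$ has integer entries. If $c_0$ is small, then $q:=2^{28}\theta/M$ lies in $[0,2^{\eta D}]$. Lemma 10(ii) now gives

$$2^{33}f(z)\ge\eta\,p^{3/2}\min\{1,\theta/n^3\}.$$

Since $p=\Theta(n)$, this proves (ii) for a small enough $c_0$. ∎

**Proposition 13.** *Let $K\supset P_n$ be a polytope defined by integral inequalities in which every variable has a coefficient of absolute value at most $\Gamma$, where $1\le\Gamma\le2^{c_0n^2/2}$. Then*

$$h_{\max}(K^{(t)},P_n)\ge\Gamma^{-1}n^{-C}\exp(-Ct/n^{3/2})\qquad\text{for }0\le t\le cn^{7/2}.$$

*Proof:* Put $S:=c_0n^{3/2}$ and $H:=2^{c_0n^2}$. Let $f$ be integral and nonnegative on $P_n$, with $\theta$ as in Proposition 12, so that $f(z+\epsilon u)=f(z)-\epsilon\theta$. For $S/H\le\epsilon\le S/n^3$, we have

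$$\epsilon\theta\le S\quad\Longrightarrow\quad f(z+\epsilon u)\ge0.\tag{12}$$

This is clear if $\theta\le0$. Otherwise $0<\theta\le H$, and Proposition 12(ii) gives $f(z)\ge\min\{S,S\theta/n^3\}\ge\epsilon\theta$.

Put

$$\epsilon_t:=\frac{S}{n^3\Gamma}\Big(1-\frac1S\Big)^t .$$

We claim that $z+\epsilon_tu\in K^{(t)}$ as long as $\epsilon_t\ge S/H$. Each inequality defining $K$ has $\theta\le d\Gamma\le n^3\Gamma$, so (12) proves the claim for $t=0$.

Suppose that it holds for $t$. Let $f$ be integral and greater than $-1$ on $K^{(t)}$. Then $f\ge0$ on $P_n$. If $\epsilon_t\theta\le S$, then $f$ is nonnegative at $z$ and, by (12), at $z+\epsilon_tu$. So it is nonnegative at $z+\epsilon_{t+1}u$. If $\epsilon_t\theta>S$, then

$$f(z+\epsilon_{t+1}u)=f(z+\epsilon_tu)+\epsilon_t\theta/S>0 .$$

This proves the claim.

Since $(1-1/S)^t\ge4^{-t/S}$, the condition $\epsilon_t\ge S/H$ holds for all $t\le\frac S2\log_2\big(H/(n^3\Gamma)\big)$. This bound is $\Omega(n^{7/2})$. Proposition 12(i) completes the proof. ∎

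The closure operation preserves inclusion, so Propositions 9 and 13 give our main result.

**Theorem 14.** *The Chvátal–Gomory rank of $Q_n$ is $\Theta(n^{7/2})$. There are absolute constants $c,C>0$ such that, for large $n$, the same estimate holds for every polytope $K$ with $P_n\subset K\subset Q_n$ that is defined by integral inequalities with coefficients at most $2^{cn^2}$ in absolute value, and*

$$h_{\max}(Q_n^{(t)},P_n)=\exp\big(-\Theta(t/n^{3/2})\big)\qquad\text{for }\ Cn^{3/2}\log n\le t\le cn^{7/2}.\qquad∎$$

In the coordinates $(1-Z_{ij})/2$, the polytope $P_n$ is the cut polytope of the complete graph on $n+1$ vertices. The integer lattice is different there, but the proofs are unaffected. Each $x_i$ and each $Z_{ij}$ is still an integral function, and every function that is integral in the new sense is integral in ours. Hence the metric polytope, defined by the triangle inequalities, also has rank $\Theta(n^{7/2})$.

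**6. Further Directions.** Theorem 6 places the number of rounds needed to bring the ratio of volumes close to one between $\Omega(n)$ and $O(n\log n)$. We do not know whether the logarithm is necessary.

Theorems 5 and 14 show that the rank of $Q_n$ has the order of $d^2\,\mathrm{vol}(P_n)^{1/d}$. It would be interesting to know for which other families of graphs the rank of the boolean quadric relaxation is tied to volume in this way.

**References**

[1] D. Avis, L. Devroye and A. Deza (2026), On the volumes of the elliptope, metric polytope, and cut polytope, arXiv:2604.16735.

[2] E. Boros, Y. Crama and P.L. Hammer (1992), Chvátal cuts and odd cycle inequalities in quadratic 0–1 optimization, *SIAM Journal on Discrete Mathematics* **5**, 163–177.

[3] V. Chvátal, W. Cook and M. Hartmann (1989), On cutting-plane proofs in combinatorial optimization, *Linear Algebra and its Applications* **114/115**, 455–499.

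[4] F. Eisenbrand and A.S. Schulz (2003), Bounds on the Chvátal rank of polytopes in the 0/1-cube, *Combinatorica* **23**, 245–261.

[5] P. Erdős and J. Spencer (1972), Imbalances in $k$-colorations, *Networks* **1**, 379–385.

[6] S. Fiorini, S. Massar, M.K. Patra and H.R. Tiwary (2015), Generalized probabilistic theories and conic extensions of polytopes, *Journal of Physics A* **48**, 025302.

[7] P.R. Hansen (2026), The cut polytope inside the elliptope: The geometry of Kendall and Pearson correlation matrices, arXiv:2612.47577.

[8] Y. Ishai, E. Kushilevitz, R. Ostrovsky and A. Sahai (2007), Zero-knowledge from secure multiparty computation, *Proceedings of the 39th ACM Symposium on Theory of Computing*, 21–30.

[9] Y. Ishai, A. Sahai and D. Wagner (2003), Private circuits: Securing hardware against probing attacks, *CRYPTO 2003*, Lecture Notes in Computer Science **2729**, 463–481.

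[10] C.-W. Ko, J. Lee and E. Steingrímsson (1992), The volume of the relaxed boolean quadric polytope, manuscript. See also *Discrete Mathematics* **163** (1997), 293–298.

[11] J. Lee and W.D. Morris (1994), Geometric comparison of combinatorial polytopes, *Discrete Applied Mathematics* **55**, 163–182.

[12] V.D. Milman and A. Pajor (2000), Entropy and asymptotic geometry of non-symmetric convex bodies, *Advances in Mathematics* **152**, 314–335.

[13] M. Padberg (1989), The boolean quadric polytope: Some characteristics, facets and relatives, *Mathematical Programming* **45**, 139–172.

[14] T. Rothvoß and L. Sanità (2017), 0/1 polytopes with quadratic Chvátal rank, *Operations Research* **65**, 212–220.

[15] A. Schrijver (1986), "Theory of Linear and Integer Programming", Wiley.

[16] R. Vershynin (2018), "High-Dimensional Probability", Cambridge University Press.
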